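# Sharp iteration exponents for geometric branch-and-bound on fixed instances of the Weber problem with some negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Schöbel and Scholz showed that a bounding operation with rate of convergence $p$ solves a problem in $n$ variables in $O(\varepsilon^{-n/p})$ iterations. We determine how far this exponent can be lowered for their test problem, the Euclidean Weber problem with weights of both signs, in every dimension $n\ge2$. The instance is fixed and $\varepsilon\to0$. If the feasible box contains a global minimizer, the best exponent valid for all instances is
$$\frac np-\frac1{\max\{p,\,2\lfloor n/2\rfloor\}}.$$
In the plane this is $1/p$ for $p\ge2$. If the optimal points are only local minimizers on $\mathbb R^n$, the answer is the same for odd $n$, whereas $n/p$ cannot be improved for even $n$. We also prove that the set of local minimizers always has dimension at most one. Hence each of these instances needs only $O(\varepsilon^{-1/p})$ iterations once $p$ exceeds a threshold depending on the instance. This bound is sharp as well.

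## 1 Introduction

The Weber problem asks for a point which minimizes a weighted sum of Euclidean distances to given demand points. Negative weights make it non-convex, see Drezner and Wesolowsky (1991) and Chen et al. (1992). It is a standard application of the geometric branch-and-bound methods of Hansen et al. (1985), Plastria (1992), and Drezner and Suzuki (2004).

Schöbel and Scholz (2010) compared the bounds in these methods through their rate of convergence $p$. Their Theorem 2 gives $O(\varepsilon^{-n/p})$ iterations for an absolute accuracy of $\varepsilon$. They constructed bounding operations of every order and tested orders up to three on the planar Weber problem. Recent constructions of higher-order bounds can be found in Zhang et al. (2026) and Kumar and Bajaj (2026).

Better iteration bounds are known under additional assumptions. The analysis of the cluster effect in Du and Kearfott (1994) and Wechsung et al. (2014) treats minimizers with a positive definite Hessian. Munos (2011) bounds the effort in terms of the size of the near-optimal sets. To use such results for the Weber problem, one has to know how degenerate its minimizers can be when positive and negative terms cancel. To our knowledge this has not been determined.

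Our aim is to answer this question and to derive the exact exponents. Put
$$m=2\lfloor n/2\rfloor,\qquad e(n,p)=\frac np-\frac1{\max\{p,m\}}. \tag{1}$$
The results are as follows. All constants may depend on the instance.

1. If the feasible box contains a global minimizer, then $O(\varepsilon^{-e(n,p)})$ iterations suffice. No smaller exponent holds for all instances (Theorems 9 and 13).
2. Suppose only that the optimal points are local minimizers on $\mathbb R^n$. Then the same bound holds for odd $n$. For even $n$, no exponent below $n/p$ holds for all instances (Theorems 9 and 13).
3. The local minimizers form a set of dimension at most one (Theorem 7). In both situations above, every sufficiently large $p$ therefore gives $O(\varepsilon^{-1/p})$ iterations, and three demand points attain this bound (Theorems 10 and 13).

The lower bounds hold for the location bound, the d.c. bound, and the general bounding operation applied term by term. Table 1 shows some values.

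**Table 1** Exponent $n/p$ and best exponent $e(n,p)$ when the box contains a global minimizer

| $n$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| 2 | $2\to3/2$ | $1\to1/2$ | $2/3\to1/3$ |
| 3 | $3\to5/2$ | $3/2\to1$ | $1\to2/3$ |
| 4 | $4\to15/4$ | $2\to7/4$ | $4/3\to13/12$ |

Several ideas come from elsewhere. Counting boxes through near-optimal sets is the method of the cluster literature. Inversion, the lifting of spheres to hyperplanes, and the mean value argument for polyharmonic functions are classical. The first step of Theorem 4 parallels the argument of Dipierro et al. (2017) for the fractional Laplacian. Excluding a continuum of equilibria by examining the poles of its complexification is familiar from celestial mechanics, see Hampton and Moeckel (2006).

Sect. 2 fixes the notation and Sect. 3 describes the algorithm. Sect. 4 contains the results on minimizers. Upper and lower bounds on the number of iterations follow in Sects. 5 and 6, and Sect. 7 concludes.

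## 2 Notations and basic concepts

Let $n\ge2$. We write $N(x)=\|x\|$ for the Euclidean norm and $B(x,r)$ for closed balls. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $\varepsilon$ or on the subbox under consideration.

**Notation 1** A ***Weber function*** has the form
$$f(x)=\sum_{k=1}^s f_k(x),\qquad f_k(x)=w_k\|x-a_k\|,$$
with $s\ge1$, distinct demand points $a_k\in\mathbb R^n$, and real weights $w_k\ne0$. We set $A=\{a_1,\dots,a_s\}$. The terms ***local minimizer*** and ***global minimizer*** always refer to $\mathbb R^n$.

The function $f$ is analytic on the connected set $\mathbb R^n\setminus A$ and is not differentiable at the demand points. Hence it is not constant on any open set. A global minimizer exists whenever the total weight $\sum w_k$ is positive.

**Notation 2** An ***instance*** consists of $f$ and a compact axis-parallel box $X$ with non-empty interior. Let $f^*=\min_Xf$, and let $X^*$ be the set of points of $X$ attaining this value. We consider two conditions:

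**(G)** $X$ contains a global minimizer of $f$.

**(L)** Every point of $X^*$ is a local minimizer of $f$.

Condition (L) follows from (G). It also holds if $X^*$ lies in the interior of $X$.

**Definition 3** The ***order*** of $f$ at $x\notin A$ is the smallest $i\ge1$ such that some $i$th derivative of $f$ at $x$ is non-zero.

At a local minimizer the order is even, and the Taylor term of that degree is non-negative. We will use the following known facts.

**(F1)** If $|\varphi^{(i)}|\ge c$ on an interval and $i\ge1$, then $\{|\varphi|\le\eta\}$ has length at most $C_i(\eta/c)^{1/i}$, see Carbery et al. (1999).

**(F2)** Intersect a real algebraic set of dimension at most $d<n$ with a ball of radius $R$. For $\delta\le R$, the $\delta$-neighbourhood of the intersection has volume at most $C\delta^{n-d}R^d$. Here $C$ depends only on $n$ and a bound on the degrees of the defining polynomials, see Wongkew (1993).

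**(F3)** Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Such a set is a finite union of connected analytic semialgebraic manifolds, and it lies in an algebraic set of the same dimension. The Łojasiewicz inequality gives an integer $p_0\ge2$ with
$$f(x)-f^*\ge c\operatorname{dist}(x,X^*)^{p_0}\quad\text{for all }x\in X. \tag{2}$$
See Bochnak et al. (1998).

**(F4)** Away from the origin, the Fourier transform of $N$ equals $\kappa\|\xi\|^{-n-1}$ with a real $\kappa\ne0$, and that of $N^{n+1}$ is a multiple of $\|\xi\|^{-2n-1}$. See Gel'fand and Shilov (1964).

**Lemma 1** *Let $Q$ be a polynomial with $Q(\partial)N=0$ on $\mathbb R^n\setminus\{0\}$. If $n$ is even, then $Q=0$. If $n$ is odd, then $Q(\partial)$ is divisible by $\Delta^{(n+1)/2}$.*

*Proof* The distribution $Q(\partial)N$ is supported at the origin, so its Fourier transform is a polynomial $\tilde Q$. By (F4), $\kappa Q(\mathrm i\xi)=\|\xi\|^{n+1}\tilde Q(\xi)$. For odd $n$ this is the claim. For even $n$ it forces $Q=0$, since $\|\xi\|$ is not a rational function. □

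## 3 The algorithm and its bounding operations

Let $\delta(Y)$ and $c(Y)$ be the diameter and the center of a box $Y\subset X$. A ***bounding operation*** returns a number $LB(Y)\le\min_Yf$ and a point $P(Y)\in Y$. We use the big cube small cube method as analyzed in Schöbel and Scholz (2010).

1. Start with the list $\{X\}$ and $UB=f(P(X))$.
2. Replace a listed box with the smallest lower bound by its $2^n$ congruent subboxes. Let $UB$ be the smallest value $f(P(Y))$ found so far. Remove every box with $LB(Y)+\varepsilon\ge UB$.
3. Repeat Step 2 until the list is empty.

We denote the number of iterations by $\#(\varepsilon)$. The boxes which can arise are called ***grid boxes***. Those of diameter $\delta$ have disjoint interiors and volume $c\delta^n$.

A bounding operation has rate of convergence $p$ if $f(P(Y))-LB(Y)\le C\delta(Y)^p$ for all $Y$. The usual bounds lose this property near the demand points, so we work with a weaker one.

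**Definition 4** A bounding operation has the ***scaled rate of convergence*** $p\in\mathbb N$ if
$$f(P(Y))-LB(Y)\le C\,\frac{\delta(Y)^p}{\big(\delta(Y)+\operatorname{dist}(Y,A)\big)^{p-1}}\quad\text{for all boxes }Y\subset X.$$

The denominator is bounded above, so rate $p$ implies scaled rate $p$. We call the following three operations the ***standard bounding operations***.

*Location bounding operation ($p=1$).* Take $LB(Y)=\sum_k\min_Yf_k$ and $P(Y)=c(Y)$.

*D.c. bounding operation ($p=2$).* Write $f=g-h$, where $g$ collects the terms with positive weights. Replace $g$ by a supporting affine function at $c(Y)$. Minimizing the resulting concave function on $Y$ gives $LB(Y)$ and $P(Y)$.

*General bounding operation of order $p\ge2$, term by term.* Let $\ell$ be the lower corner of $Y$ and $d_k=\operatorname{dist}(a_k,Y)$. If $d_k\le\delta(Y)$, put $\underline f_k=\min_Yf_k$. Otherwise put
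$$\underline f_k(x)=\sum_{|\alpha|\le p-2}\partial^\alpha f_k(\ell)\frac{(x-\ell)^\alpha}{\alpha!}+\sum_{|\alpha|=p-1}L_{k,\alpha}\frac{(x-\ell)^\alpha}{\alpha!},$$
where
$$\partial^\alpha f_k(\ell)-C\delta(Y)d_k^{1-p}\le L_{k,\alpha}\le\min_Y\partial^\alpha f_k.$$
Such constants exist because the $p$th derivatives of $f_k$ are $O(d_k^{1-p})$ on $Y$. Minimizing $\sum_k\underline f_k$ on $Y$ gives $LB(Y)$ and $P(Y)$. For the expanded terms, Taylor's formula reads
$$f_k(x)-\underline f_k(x)=(p-1)\sum_{|\alpha|=p-1}\frac{(x-\ell)^\alpha}{\alpha!}\int_0^1(1-\tau)^{p-2}\big(\partial^\alpha f_k(\ell+\tau(x-\ell))-L_{k,\alpha}\big)\,d\tau. \tag{3}$$
Every summand is non-negative on $Y$.

Schöbel and Scholz use the constant bound only when $a_k\in Y$. The lower bounds in Sect. 6 also cover that choice.

**Lemma 2** *Each standard bounding operation has the scaled rate $p$ indicated above.*

*Proof* Let $\delta=\delta(Y)$. In each case the $k$th term contributes $O(\delta)$ to $f(P(Y))-LB(Y)$ if $d_k\le\delta$, by Lipschitz continuity. If $d_k>\delta$, it contributes $O(\delta^pd_k^{1-p})$ by Taylor's formula. Both expressions are $O(\delta^p(\delta+d_k)^{1-p})$, and $d_k\ge\operatorname{dist}(Y,A)$. □

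## 4 Minimizers of Weber functions

For a point $x\notin A$ define
$$r_k=\|x-a_k\|,\qquad b_k=\frac{a_k-x}{r_k^2},\qquad\lambda_j=\sum_{k=1}^sw_kr_k^{1-2j}.$$
We add an index $0$ with $w_0=-f(x)$, $r_0=1$, and $b_0=0$. It plays the role of a demand point at infinity. For a unit vector $\theta$, squaring shows that $\|x+t\theta-a_k\|=r_k\|\theta-tb_k\|$ for $k\ge1$. Therefore
$$f(x+t\theta)-f(x)=\sum_{k=0}^sw_kr_k\|\theta-tb_k\|. \tag{4}$$

### 4.1 The order of a minimizer

**Theorem 3** *Let $x\notin A$ be a local minimizer of order $2j$. Then $\lambda_j\ne0$. If $n$ is odd or $x$ is a global minimizer, then $2j\le m$.*

*Proof* Let $q$ be the Taylor term of degree $2j$ at $x$. It is non-negative and non-zero, so its average over all rotations is $c\|y\|^{2j}$ with $c>0$. Averaging does not change the constant $\Delta^jq$. Hence $\Delta^jf(x)=\Delta^jq>0$.

From $\Delta N^\beta=\beta(\beta+n-2)N^{\beta-2}$ we see that $\Delta^jf(x)$ is a constant multiple of $\lambda_j$. Thus $\lambda_j\ne0$. For odd $n$ the same formula gives
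$$\Delta^{(n+1)/2}f=0\quad\text{on }\mathbb R^n\setminus A, \tag{5}$$
and so $2j\le n-1=m$.

Now let $n$ be even, let $x$ be a global minimizer, and suppose that $2j\ge n+2$. By (4),
$$v(y):=\sum_{k=0}^sw_kr_k\|y-b_k\|=\|y\|\Big(f\big(x+y/\|y\|^2\big)-f(x)\Big)\quad\text{for }y\ne0.$$
The function $v$ is continuous, non-negative, not identically zero, and $O(\|y\|^{-n-1})$ at infinity. Its Fourier transform $\mathcal Fv$ is therefore continuous, with $\mathcal Fv(0)>0$. For a unit vector $\theta$ and real $t\to0$, (F4) gives
$$\kappa\sum_{k=0}^sw_kr_k\exp(-\mathrm it\,b_k^T\theta)=|t|^{n+1}\big(\mathcal Fv(0)+o(1)\big).$$
The left side is analytic in $t$. This is impossible, since $n+1$ is odd. □

For $n=2$ and $n=3$, the Hessian at a global minimizer outside $A$ is thus never zero, whatever the weights are.

### 4.2 Construction of degenerate minimizers

The next theorem shows that (5) and Theorem 3 are the only restrictions on Taylor polynomials with the growth stated below. Fix $D\ge2$ and let $T\varphi$ denote the Taylor polynomial of degree $D$ of $\varphi$ at the origin.

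**Theorem 4** *Let $q$ be a polynomial of degree at most $D$ with $q(0)=0$ and $q(x)\ge c\|x\|^D$ near $0$. If $n$ is odd, assume that $\Delta^{(n+1)/2}q=0$.*

*(a) There is a Weber function $f$ with $0\notin A$ and $Tf=q$. The origin is a strict local minimizer of $f$.*

*(b) If $q$ has a non-zero term of degree at most $n$, then $f$ can be chosen with positive total weight and with the origin as its only global minimizer.*

*Proof* Write $N_a(x)=\|x-a\|$.

*Step 1: the Taylor polynomial.* We show that $(q,1)$ lies in the span of the pairs $(TN_a,1)$ with $a\ne0$. A linear functional on such pairs has the form $(\varphi,\sigma)\mapsto Q(\partial)\varphi(0)+\beta\sigma$ with $\deg Q\le D$. If it annihilates every $(TN_a,1)$, then $Q(\partial)N+\beta=0$ away from the origin.

The part of $Q(\partial)N$ which is homogeneous of degree zero is an odd function, so $\beta=0$. Lemma 1 now shows that the functional annihilates $(q,1)$.

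Hence there is a Weber function $F$ with total weight one, no demand point at $0$, and $TF=q$. It satisfies $F(x)\ge c\|x\|^D$ near $0$, which proves (a). Moreover, $F(x)\ge\|x\|/2$ for large $x$.

*Step 2: a smooth correction.* Let $\mathcal V$ be the set of all $V\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $F+V>0$ away from the origin. This set is convex and non-empty. For odd $n$, choose any $V\in\mathcal V$. For even $n$ we claim that some $V\in\mathcal V$ satisfies
$$\int V\psi=0\quad\text{for all }\psi\in\mathcal K:=\operatorname{span}\{\partial^\alpha N^{-2n-1}:|\alpha|\le D\}. \tag{6}$$

Suppose not. Separation in the finite-dimensional dual of $\mathcal K$ gives a non-zero $\psi\in\mathcal K$ with $\int V\psi\ge0$ for all $V\in\mathcal V$. Adding a non-negative test function preserves $\mathcal V$, so $\psi\ge0$.

Fix $V_0\in\mathcal V$ and a punctured open ball $U$ around the origin on which $V_0=0$. For $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $U$ free of demand points, we have $V_0-\chi F/2\in\mathcal V$. Letting $\chi$ increase to one gives
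$$\int_UF\psi\le2\int V_0\psi<\infty.$$
On the other hand, the leading part of $F\psi$ at the origin is the product of a non-zero homogeneous polynomial of degree at most $n$ and a non-zero homogeneous function of degree at most $-2n-1$. The product is non-zero and has degree at most $-n-1$. Hence $F\psi\ge c\|x\|^{-n-1}$ on an open cone near $0$, and the integral diverges. This contradiction proves (6).

For either parity we now have
$$F(x)+V(x)\ge c_0\min\{\|x\|^D,\|x\|\}\quad\text{on }\mathbb R^n \tag{7}$$
with some $c_0>0$.

*Step 3: a continuous distribution of demand.* Define a smooth real function $\mu$ by $\mathcal F\mu=\kappa^{-1}\|\xi\|^{n+1}\mathcal FV$. For odd $n$ it is a multiple of $\Delta^{(n+1)/2}V$. For even $n$, (F4) shows that outside the support of $V$ it is a multiple of
$$a\mapsto\int V(y)\|a-y\|^{-2n-1}dy.$$
Then $\mu(a)=O(\|a\|^{-2n-1})$ at infinity, and $\mu(a)=O(\|a\|^{D+1})$ at the origin by (6). In both cases
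$$\int\big(\|a\|+\|a\|^{1-D}\big)|\mu(a)|\,da<\infty. \tag{8}$$

We claim that $V=N*\mu$. Convolving with Schwartz functions whose Fourier transforms have compact support away from $0$, and using (F4), shows that $\mathcal F(N*\mu-V)$ is supported at $0$. So $N*\mu-V$ is a polynomial. Since $\mathcal F\mu=O(\|\xi\|^{n+1})$, the moments of $\mu$ of orders zero and one vanish. Thus
$$(N*\mu)(x)=\int\Big(\|x-a\|-\|x\|+\frac{a^Tx}{\|x\|}\Big)\mu(a)\,da.$$
The bracket is bounded by $2\|a\|$ in absolute value and tends to zero as $\|x\|\to\infty$. By dominated convergence, the polynomial is zero.

*Step 4: finitely many demand points.* Let $E$ be the Banach space of continuous functions $\varphi$ which have an expansion $\varphi=T\varphi+o(\|x\|^D)$ at $0$ and for which
$$\|\varphi\|_E=|T\varphi|+\sup_{0<\|x\|\le1}\frac{|\varphi(x)-T\varphi(x)|}{\|x\|^D}+\sup_{\|x\|\ge1}\frac{|\varphi(x)|}{\|x\|}$$
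is finite. Here $|T\varphi|$ is any norm on the polynomials of degree at most $D$.

The map $a\mapsto N_a$ from $\mathbb R^n\setminus\{0\}$ to $E$ is continuous. Indeed, $N_a(x)$ is jointly smooth for $x$ near $0$, and $|N_a-N_b|\le\|a-b\|$ everywhere. Furthermore,
$$|N_a(x)-TN_a(x)|\le C\|x\|^D\|a\|^{1-D}.$$
For $\|x\|\le\|a\|/2$ this is Taylor's theorem. For larger $x$ it holds separately for $N_a$ and each term of $TN_a$. It follows that $\|N_a\|_E\le C(\|a\|+\|a\|^{1-D})$.

By (8), the Bochner integral $\int N_a\,\mu(a)\,da$ exists in the closed span of the $N_a$. It equals $V$ by Step 3. Hence there are finite linear combinations $\varphi_i$ of the $N_a$ with $\varphi_i\to V$ in $E$, and in particular $T\varphi_i\to0$.

The restriction of $T$ to the span of the $N_a$ has finite-dimensional range. Let $\Lambda$ be a linear right inverse on this range, and replace $\varphi_i$ by $\varphi_i-\Lambda T\varphi_i$. We still have $\varphi_i\to V$, and now $T\varphi_i=0$. For large $i$, (7) shows that $f=F+\varphi_i$ satisfies
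$$Tf=q,\qquad f(x)\ge\tfrac12c_0\min\{\|x\|^D,\|x\|\}.$$
This proves (b). □

### 4.3 The dimension of the set of minimizers

Theorem 4 allows a minimizer to be flat to any finite order along a hyperplane. We now show that the minimizers can nevertheless never fill a surface.

Equip $\mathbb C^{n+2}$ with the symmetric bilinear form
$$\langle(x,\alpha,\beta),(x',\alpha',\beta')\rangle=\alpha\beta'+\alpha'\beta-2x^Tx'.$$
The ***lift*** of $x\in\mathbb R^n$ is $\hat x=(x,\|x\|^2,1)$. We also count $\hat a_0=(0,1,0)$ as a lift. Then $\langle\hat x,\hat y\rangle=\|x-y\|^2$ and $\langle\hat x,\hat a_k\rangle=r_k^2$ for $k=0,\dots,s$. Each lift has square zero, and distinct lifts have a positive product.

**Lemma 5** *Any three distinct lifts are linearly independent. The form is non-degenerate on the complex span of any two or more distinct lifts.*

*Proof* The Gram determinant of three lifts is twice the product of their three pairwise products, so it is non-zero. The real span of two or more lifts contains a vector with positive square, namely the sum of two of them. The real form has signature $(1,n+1)$, so it is negative definite on the orthogonal complement of that vector. It is therefore non-degenerate on the real span and on its complexification. □

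**Lemma 6** *Suppose that $f$ has order at least $2j$ at $x\notin A$, where $j\ge1$. If $n$ is odd, assume $2j\le n+1$. Then every linear form $H$ on $\mathbb C^{n+2}$ satisfies*
$$\sum_{k=0}^sw_kr_k^{1-2j}H(\hat a_k)^j=\lambda_jH(\hat x)^j. \tag{9}$$

*Proof* Put $Q_i(\xi)=\sum_{k=0}^sw_kr_k(b_k^T\xi)^i$. The coefficient of $t^i$ in (4) is $(-1)^iQ_i(\partial)N(\theta)/i!$. For $i<2j$ it vanishes for all $\theta$, so homogeneity and Lemma 1 give $Q_i=0$. Thus $\sum_kw_kr_k\varphi(b_k)=0$ for every polynomial $\varphi$ of degree less than $2j$.

Expand the quadratic polynomial $a\mapsto H(\hat a)$ at $x$, and let $\zeta$ be its gradient there. This gives
$$\frac{H(\hat a_k)}{r_k^2}=H(\hat x)\|b_k\|^2+\zeta^Tb_k+H(\hat a_0),$$
which also holds for $k=0$. Take the $j$th power, multiply by $w_kr_k$, and sum over $k$. On the right only the term of degree $2j$ in $b_k$ survives, and it equals $\lambda_jH(\hat x)^j$. □

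**Theorem 7** *(a) The set of local minimizers of a Weber function has dimension at most one.*

*(b) A Weber function has only finitely many stationary points in each of the following cases, regardless of its weights:*

- *$n=2$, and the demand points do not all lie on one circle or line;*
- *$s\ge n+2$, no $n+1$ demand points lie on a hyperplane, and no $n+2$ lie on a sphere.*

*Proof* Both sets are semialgebraic. We first consider any analytic semialgebraic arc $\Gamma\subset\mathbb R^n\setminus A$ of stationary points. The number $w_0=-f(x)$ is constant on $\Gamma$. Let $I=\{k\in\{0,\dots,s\}:w_k\ne0\}$.

Along $\Gamma$, the coordinates $x_i$ and the distances $r_k$ generate a field of transcendence degree one over $\mathbb C$. They are therefore meromorphic functions on a compact connected Riemann surface $S$, see Forster (1981). All rational identities valid on $\Gamma$ remain valid on $S$.

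For $z\in S$, let $\sigma(z)\ge0$ be the largest pole order among the coordinates of $\hat x$. With a local parameter $t$ at $z$, define
$$Z=(t^\sigma\hat x)(z)\ne0,\qquad\nu_k(z)=\operatorname{ord}_zr_k+\sigma(z)/2,\qquad J=\{k\in I:\nu_k(z)>0\}.$$
We have $\langle Z,Z\rangle=0$. The identity $r_k^2=\langle\hat x,\hat a_k\rangle$ shows that $\nu_k\ge0$ and that $J=\{k\in I:\langle Z,\hat a_k\rangle=0\}$. Lemma 5 therefore gives
$$Z\in\operatorname{span}\{\hat a_k:k\in J\}\ \Longrightarrow\ J=\{k\}\text{ for some }k,\text{ and }Z\text{ is a multiple of }\hat a_k. \tag{10}$$
Some $x_i$ is non-constant and so has a pole. The orders of a non-zero meromorphic function sum to zero. Hence
$$\gamma:=\sum_z\sigma(z)>0,\qquad\sum_z\nu_k(z)=\gamma/2\quad\text{for every }k. \tag{11}$$

(a) Suppose that the local minimizers contain an analytic semialgebraic manifold $M\subset\mathbb R^n\setminus A$ of dimension at least two. The order of $f$ is finite and upper semicontinuous. After shrinking $M$ we may assume that it is a constant $2j$. Choose a sphere which meets $M$ transversally at some point and contains no demand point. Let $\Gamma$ be an arc in the intersection. By Theorem 3 and Lemma 6, we have $\lambda_j\ne0$ and (9) on $\Gamma$.

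The sphere has an equation $H_0(\hat x)=0$, where $H_0$ is a linear form with $H_0(\hat a_k)\ne0$ for $k=0,\dots,s$. At every $z\in S$ we have $H_0(Z)=0$, so $Z$ is not a multiple of any $\hat a_k$. By (10), there is a linear form $H$ with $H(Z)\ne0$ and $H(\hat a_k)=0$ for all $k\in J$.

Insert this form into (9). The remaining $r_k$ have order $-\sigma/2$ at $z$, and $H(\hat x)$ has order $-\sigma$. Hence
$$\operatorname{ord}_z\lambda_j\ge(2j-1)\sigma(z)/2+j\sigma(z).$$
So $\lambda_j$ has no pole on $S$, and by (11) it has a zero. It therefore vanishes identically, a contradiction.

(b) Suppose that there are infinitely many stationary points. Then there is an arc $\Gamma$ as above, and (9) with $j=1$ reads
$$\sum_{k\in I}\frac{w_k}{r_k}\hat a_k=\lambda_1\hat x. \tag{12}$$

At every $z$, the lifts $\hat a_k$ with $k\in J$ are linearly independent. In the first case, the orthogonal complement of three lifts in $\mathbb C^4$ is a non-degenerate line. It cannot contain $Z$, so $|J|\le2$. In the second case, the hypothesis says that any $n+2$ of $\hat a_0,\dots,\hat a_s$ form a basis, so $|J|\le n+1$.

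Suppose that $\nu=\max_{k\in I}\nu_k(z)>0$. Multiply (12) by $t^{\nu-\sigma/2}$ and evaluate at $z$. The left side becomes a non-trivial, hence non-zero, combination of the $\hat a_k$ with $k\in J$. Thus $\operatorname{ord}_z\lambda_1=3\sigma/2-\nu$, and (10) shows that $J=\{k\}$.

If $H(\hat a_k)=0$, applying $H$ to (12) gives $\operatorname{ord}_z(\lambda_1H(\hat x))\ge\sigma/2$. Therefore $\operatorname{ord}_zH(\hat x)\ge\nu_k-\sigma$.

Now let $K\subset\{1,\dots,s\}$ have three elements, and let $H$ vanish on the three corresponding lifts. At most one $\nu_k$ with $k\in I$ is positive at any point, so
$$\operatorname{ord}_zH(\hat x)\ge-\sigma(z)+\sum_{k\in K}\nu_k(z)\quad\text{for all }z\in S.$$
By (11) the right side sums to $\gamma/2>0$. Hence $H(\hat x)$ vanishes identically, and the lifts of the points of $\Gamma$ lie in $\operatorname{span}\{\hat a_k:k\in K\}$.

By Lemma 5 these lifts span that space, so it does not depend on $K$. Consequently $\hat a_1,\dots,\hat a_s$ lie in the span of $\hat a_1,\hat a_2,\hat a_3$. Every sphere or hyperplane through $a_1,a_2,a_3$ then contains all demand points. Thus they lie on one circle or line, which is excluded in both cases. □

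The first example shows that dimension one occurs. It is Ptolemy's inequality; see Jalal and Krarup (2003) for the three-point problem with arbitrary weights.

*Example 1* Let $a_1,a_2,a_3\in\mathbb R^n$ form an equilateral triangle with $a_2-a_1=(1,\dots,1)$, and let
$$f(x)=\|x-a_1\|+\|x-a_2\|-\|x-a_3\|.$$
Then $f\ge0$ on $\mathbb R^n$, with equality on the arc of the circumcircle from $a_1$ to $a_2$ which avoids $a_3$. At the midpoint of this arc the tangent has direction $(1,\dots,1)$.

*Example 2* Let $e_i$ be the unit vectors. Part (a) fails for stationary points. The function $\|x-e_1\|+\|x+e_1\|-\|x\|$ is stationary on the $(n-2)$-dimensional sphere given by $x_1=0$ and $\|x\|^2=1/3$.

The planar criterion in (b) fails in $\mathbb R^3$. The bounded function
$$\varphi(x)=\|x-e_2\|+\|x+e_2\|-\|x-e_3\|-\|x+e_3\|$$
vanishes with its gradient on the first axis, and $|\varphi|\le C\min\{1,x_2^2+x_3^2\}$. Also, $\|x-e_1\|+\|x+e_1\|\ge2(1+x_2^2+x_3^2)^{1/2}$. For small $\eta>0$, the whole segment $[-e_1,e_1]$ therefore minimizes $\|x-e_1\|+\|x+e_1\|+\eta\varphi(x)$.

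## 5 Convergence theory

In this section the bounding operation is arbitrary, subject to having the scaled rate $p$. Write $\varrho(x)=\operatorname{dist}(x,A)$. For a power of two $R$ and $\delta<R$, set
$$S(R,\delta)=\{x\in X:\ R/2\le\varrho(x)\le R,\ \ f(x)-f^*\le C_1R(\delta/R)^p\},$$
where $C_1$ is a sufficiently large constant. These sets are empty for large $R$.

**Lemma 8** *Every split box other than $X$ has diameter at least $c\varepsilon$. Apart from $O(\log(1/\varepsilon))$ exceptions, a split box of diameter $\delta$ meets some $S(R,\delta)$ with $1<R/\delta\le C(R/\varepsilon)^{1/p}$.*

*In particular, suppose that each $S(R,\delta)$ meets at most $C(R/\delta)^\beta$ grid boxes of diameter $\delta$, where $\beta>0$. Then $\#(\varepsilon)=O(\varepsilon^{-\beta/p})$.*

*Proof* Let $Y\ne X$ be selected. Since it was not removed, $LB(Y)+\varepsilon<UB\le f(P(Y))$.

We also have $LB(Y)\le f^*$. If a listed box contains a point of $X^*$, this follows from the selection rule. Otherwise such a box has been removed. Then $UB\le f^*+\varepsilon$, and the claim follows from the previous inequality.

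With $x=P(Y)$ and $\delta=\delta(Y)$, Definition 4 now gives
$$\max\{\varepsilon,\ f(x)-f^*\}\le C\delta^p\max\{\delta,\varrho(x)\}^{1-p}.$$
Thus $\delta\ge c\varepsilon$, and only $O(\log(1/\varepsilon))$ diameters occur. For each of them, $O(1)$ boxes have $\varrho(x)\le\delta$. For any other box, choose $R$ with $R/2<\varrho(x)\le R$. The displayed inequality gives the second assertion.

Finally, summing $(R/\delta)^\beta$ over the admissible $\delta$ gives $O((R/\varepsilon)^{\beta/p})$. The sum over $R$ is again geometric. □

**Theorem 9** *Assume (G), or assume that $n$ is odd and (L) holds. Then every bounding operation with scaled rate $p$ gives*
$$\#(\varepsilon)=O\big(\varepsilon^{-e(n,p)}\big).$$

*Proof* We first show that
$$\operatorname{vol}S(R,\delta)\le CR^n(\delta/R)^{p/m}. \tag{13}$$

For small $R$, the set lies in annuli around the demand points. Near $a_k$ consider
$$u_R(y)=\big(f(a_k+Ry)-f^*\big)/R.$$
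On a neighbourhood of $\{1/2\le\|y\|\le1\}$, its Hessian is $w_k\nabla^2N(y)+O(R)$. This annulus is therefore covered by finitely many balls, on each of which some second directional derivative of $u_R$ stays away from zero, uniformly for small $R$. Since $m\ge2$, (F1) and Fubini's theorem give (13).

The remaining values of $R$ are finite in number and concern a compact subset of $X\setminus A$. At each of its points, either $f-f^*>0$, or Theorem 3 provides a non-zero directional derivative of order between $1$ and $m$. A finite covering and (F1) give (13) again.

A grid box meeting $S(R,\delta)$ either lies inside this set or meets its boundary. By (13), there are $O((R/\delta)^{n-p/m})$ boxes of the first kind.

The boundary lies in the facets of $X$, in $2s$ spheres, and in one level set $\{f=t\}$. That level set lies in the zero set of
$$\prod_{\sigma\in\{-1,1\}^s}\Big(\sum_{k=1}^s\sigma_kw_k\|x-a_k\|-t\Big).$$
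This is a polynomial of degree at most $2^s$. It is non-zero, because every factor is a non-zero analytic function on $\mathbb R^n\setminus A$. Since $S(R,\delta)$ lies in $s$ balls of radius $R$, (F2) shows that there are $O((R/\delta)^{n-1})$ boxes of the second kind.

Now apply Lemma 8 with $\beta=\max\{n-p/m,\ n-1\}=p\,e(n,p)$. □

For a fixed instance and a high rate, the dimension disappears from the exponent.

**Theorem 10** *Assume (L), and let $p_0\ge2$ be as in (2). Then every bounding operation with scaled rate $p\ge p_0$ gives*
$$\#(\varepsilon)=O(\varepsilon^{-1/p}).$$
*If, in addition, $X^*\cap A=\emptyset$ and one of the cases of Theorem 7(b) applies, then $\#(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof* We verify the hypothesis of Lemma 8 with $\beta=1$.

If $R$ is bounded away from zero, (2) shows that $S(R,\delta)$ lies within distance $C\delta$ of $X^*$. By Theorem 7(a), (F2), and (F3), it meets $O(1/\delta)$ grid boxes of diameter $\delta$.

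Now let $R$ be small. Since $f-f^*\le C_1R$ on $S(R,\delta)$, only annuli around demand points in $X^*$ contribute. Translate such a point to $a_k=0$. By (L) we have $f\ge f^*$ on $B(0,2R)$.

Let $x$ be a point of $S(R,\delta)$ in this annulus. Then $f(x)-f^*\le C\delta^2/R$, and the Hessian of $f$ is $O(1/R)$ on $B(x,R/4)$. A step of length $\delta/4$ against the gradient cannot take $f$ below $f^*$. Hence $\|\nabla f(x)\|\le C\delta/R$.

The function $\nabla f(x)-w_kx/\|x\|$ is Lipschitz continuous near $0$. Any two such points $x,x'$ therefore satisfy
$$\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le C\frac\delta R+C\|x-x'\|.$$
Consequently,
$$\|x-x'\|\le\big|\|x\|-\|x'\|\big|+C\delta+CR\|x-x'\|.$$
For small $R$ the last term can be absorbed. The part of $S(R,\delta)$ in a spherical shell of width $\delta$ thus has diameter $O(\delta)$. The annulus consists of $O(R/\delta)$ such shells, which proves the first claim.

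Under the additional assumptions, $X^*$ is finite and $S(R,\delta)$ is empty for small $R$. For each of the finitely many other $R$, (2) leaves $O(1)$ boxes of each diameter. Lemma 8 gives the second claim. □

## 6 Lower bounds for the standard bounding operations

We now show that the standard bounding operations admit no smaller exponents. Fix one of them, with its value of $p$, and an interior point $x_0\notin A$ of $X$. For the d.c. bounding operation, assume that $\nabla^2g(x_0)$ is positive definite.

**Lemma 11** *There are $c_1,r_*>0$ such that*
$$LB(Y)\le f(x)-c_1r^p$$
*whenever $0<r\le r_*$, $\|x-x_0\|\le r_*$, $B(x,r)\subset Y\subset X$, and $\|x-c(Y)\|\ge r$.*

*Proof* Take $r_*\le1$ so small that $B(x_0,2r_*)$ contains no demand point. In each operation, $LB(Y)$ is the minimum on $Y$ of a sum of minorants. It suffices to find a loss of $cr^p$ at $x$ in one of them.

If $f_1$ is replaced by $\min_Yf_1$, the loss is at least $|w_1|r\ge|w_1|r^p$.

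For the d.c. operation, shrink $r_*$ so that $\nabla^2g\succeq cI$ on $B(x_0,2r_*)$. The difference between $g$ and its supporting function is convex, non-negative, and zero at $c(Y)$. It is therefore non-decreasing along the segment from $c(Y)$ to $x$. On the last piece of length $r$ its second derivative is at least $c$. The loss is at least $cr^2/2$.

It remains to treat the case where $a_1\notin Y$ and $f_1$ is expanded. At each point other than $0$, some $p$th derivative of $N$ is non-zero. Otherwise rotation and scaling would make all of them vanish on $\mathbb R^n\setminus\{0\}$, and $N$ would be a polynomial. It follows that
$$\sum_{|\alpha|=p-1}\Big(\partial^\alpha f_1(y)-\min_{B(y,\rho)}\partial^\alpha f_1\Big)\ge c\rho\|y-a_1\|^{1-p}\quad\text{for }0<\rho\le\|y-a_1\|/2. \tag{14}$$
Indeed, by homogeneity we may take $\|y-a_1\|=1$. Then (14) holds for small $\rho$ by Taylor's theorem and compactness, and for the other $\rho$ by monotonicity of the left side.

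For $y=\ell+\tau(x-\ell)$, convexity gives $B(y,\tau r)\subset Y$. So (14) applies with $\rho=\tau r/2$. Moreover, $\|y-a_1\|$ is bounded above on $X$, and $(x-\ell)^\alpha\ge r^{p-1}$. Inserting these estimates into (3) gives a loss of at least $cr^p$. □

**Lemma 12** *Let $\Phi$ be a local diffeomorphism with $\Phi(0)=x_0$ such that no coordinate of $\partial_1\Phi(0)$ is zero. Suppose that, near $0$,*
$$f(\Phi(y))-f^*\le C\sum_{i=1}^n|y_i|^{D_i}.$$
*Here $1\le D_i\le\infty$, $D_1>p$, and terms with $D_i=\infty$ are omitted. Then*
$$\#(\varepsilon)=\Omega(\varepsilon^{-\beta}),\qquad\text{where }\beta=\sum_{i=1}^n\max\Big\{0,\frac1p-\frac1{D_i}\Big\}.$$

*Proof* Let $\varepsilon$ be small and put $r=(2\varepsilon/c_1)^{1/p}$. Choose a grid diameter $\delta\in[Kr,2Kr)$, where $K$ is a large constant. Let $G$ be the union of the hyperplanes bounding the grid boxes of diameter $\delta/2$. It contains the boundaries and the centers of all grid boxes of diameter at least $\delta$.

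Call $x\in X\cap B(x_0,r_*)$ *good* if $f(x)<f^*+\varepsilon$ and $\operatorname{dist}(x,G)\ge r$. By Lemma 11, a grid box of diameter at least $\delta$ containing a good point has $LB(Y)+\varepsilon<f^*\le UB$. Neither this box nor any of its ancestors is ever removed, so it must be split.

Put $\rho_i=c\varepsilon^{1/D_i}$ if $D_i>p$, and $\rho_i=0$ otherwise. Let $\Pi=\prod_i[-\rho_i,\rho_i]$ and let $d$ be its dimension. For small $c$, the set $\Phi(\Pi)$ lies in $X\cap B(x_0,r_*)$, and $f<f^*+\varepsilon$ on it.

Along a segment of $\Pi$ in the first direction, every coordinate of $\Phi$ is monotone, with speed bounded above and below. The image comes within distance $r$ of $O(1+\rho_1/\delta)$ hyperplanes of $G$, each for a parameter length of $O(r)$. The total excluded length is $O(r+\rho_1/K)$. Since $D_1>p$, we have $r=o(\rho_1)$.

For large $K$ and small $\varepsilon$, at least half of $\Pi$ is therefore mapped to good points. The preimage in $\Pi$ of a box of diameter $\delta$ has $d$-dimensional volume $O(\delta^d)$. So at least $c\prod_{D_i>p}(\rho_i/\delta)\ge c\varepsilon^{-\beta}$ boxes are split. □

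**Theorem 13** *Consider any standard bounding operation, with its value of $p$, and let $\eta>0$.*

*(a) There is a Weber function with positive total weight and a unique global minimizer such that*
$$\#(\varepsilon)=\Omega\big(\varepsilon^{-e(n,p)+\eta}\big)$$
*for every box $X$ containing this minimizer in its interior.*

*(b) If $n$ is even, there is an instance satisfying (L) with $\#(\varepsilon)=\Omega(\varepsilon^{-n/p+\eta})$.*

*(c) In Example 1, let $X$ contain the midpoint of the optimal arc in its interior. Then $\#(\varepsilon)=\Omega(\varepsilon^{-1/p})$ for every $n$. For $n=2$ we have $\#(\varepsilon)=\Theta(\varepsilon^{-e(2,p)})$.*

*Proof* We first check that $\nabla^2g(x_0)$ is positive definite at every strict local minimizer $x_0\notin A$. Suppose that $v^T\nabla^2g(x_0)v=0$ with $v\ne0$. Since $\nabla^2f(x_0)\succeq0$, also $v^T\nabla^2h(x_0)v=0$. Then all demand points lie on the line $x_0+\mathbb Rv$. On this line $f$ is affine near $x_0$, which contradicts strictness.

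Choose an even $D>\max\{p,m,n/\eta\}$.

(a) Take an orthogonal map $\Phi$ whose first column has no zero entry, and write $x=\Phi(y',y_n)$. With $\Delta'$ the Laplacian in $y'$, define
$$q_D=\sum_{i=0}^{D/2}\frac{(-1)^iy_n^{2i}}{(2i)!}(\Delta')^i\|y'\|^D,\qquad q=y_n^m+q_D.$$
The polynomial $q_D$ is harmonic and homogeneous of degree $D$, and it equals $\|y'\|^D$ for $y_n=0$. Hence $q_D\ge\|y\|^D/2$ on a cone $|y_n|\le c\|y\|$. Outside this cone, $y_n^m$ dominates near the origin. Thus $q\ge c\|y\|^D$ near $0$.

For odd $n$ we have $m=n-1$, so $\Delta^{(n+1)/2}q=0$. For either parity $m\le n$, and Theorem 4(b) provides $f$ with $Tf=q$. Lemma 12 applies with $D_1=\dots=D_{n-1}=D$ and $D_n=m$. It gives $\beta=e(n,p)-(n-1)/D$.

(b) Apply Theorem 4(a) to $q=\|x\|^D$. Let $X$ be a small cube centered at $0$ with $X^*=\{0\}$. Lemma 12 with the same $\Phi$ and all $D_i=D$ gives $\beta=n/p-n/D$.

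(c) The midpoint $x_0$ is not on the line through $a_1$ and $a_2$, so $\nabla^2g(x_0)$ is positive definite. Choose $\Phi$ so that its first coordinate axis parametrizes the arc. Since $f$ and $\nabla f$ vanish on the arc, Lemma 12 applies with $D_1=\infty$ and $D_2=\dots=D_n=2$. It gives $\beta\ge1/p$, and $\beta=e(2,p)$ for $n=2$. The matching upper bound is Theorem 9. □

For $n\ge3$ we have $e(n,p)>1/p$. Part (a) therefore shows that the threshold in Theorem 10 must depend on the instance.

## 7 Conclusions

We determined how far the exponent $n/p$ of Schöbel and Scholz can be lowered on fixed instances of the Euclidean Weber problem with real weights. For a box containing a global minimizer, the answer is $e(n,p)$. In the plane, the worst instances of this kind need $\Theta(\varepsilon^{-3/2})$, $\Theta(\varepsilon^{-1/2})$, and $\Theta(\varepsilon^{-1/3})$ iterations with the standard operations of orders one, two, and three. If the optimal points are only local minimizers, the improvement survives exactly in odd dimensions.

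These bounds rest on two properties of Weber functions. A global minimizer outside the demand points has order at most $2\lfloor n/2\rfloor$, and the local minimizers never fill a surface.

All our estimates are asymptotic, with constants depending on the instance. Two questions remain open. The first is how many demand points are needed to make a minimizer flat to order $D$, which would relate the threshold $p_0$ to $s$. The second is whether a curve of minimizers in dimension $n\ge3$ must consist of circular arcs and segments.
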